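# A short proof of convergence and asymptotic normality for distributed estimation under heavy-tail communication noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the nonlinear consensus+innovations estimator of Jakovetic, Vukovic, Bajovic, Sahu and Kar, and give a short proof of its two main guarantees. The network is connected and globally observable, and the observation noise has finite variance. The communication noise is symmetric, and may be heavy-tailed when the nonlinearity is bounded. Under conditions on the noise and the nonlinearity that are implied by the original ones, we prove almost sure convergence. We then prove asymptotic normality, with the original covariance, whenever the linearized system in the original statement is well defined and stable. Each result comes from expanding one squared distance: from the estimation error to zero, and from the estimation error to an explicit sum of independent vectors. The only substantial results we cite are the convergence of nonnegative supermartingales and the Lindeberg–Feller theorem.

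**Keywords.** Distributed estimation; consensus+innovations; heavy-tail noise; asymptotic normality; coupling.

## 1 Introduction

We consider a network of agents that estimate a vector $\boldsymbol\theta^*\in\mathbb R^M$ from streams of noisy linear measurements. The agents exchange estimates over links whose noise may have infinite variance. Reference [6] protects the estimator by passing each received disagreement through a monotone nonlinearity, such as a sign or a clipping function. Its main results are that the estimator converges almost surely (a.s.) and is asymptotically normal [6, Theorems 1 and 2].

In this paper, we prove both results directly. For convergence, a symmetrization identity gives an explicit lower bound on the drift, with no use of continuity or differentiability. For normality, we compare the error with a linear recursion driven by the noise that the algorithm would see at the true parameter. That recursion is a sum of independent vectors. A single mean square inequality then controls both the nonlinearity of the drift and the dependence of the noise on the iterate.

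Our statements make two implicit hypotheses of [6] explicit. The first is connectivity of the network, which is used in the proof in [6] but omitted from its assumptions. The second concerns normality only. The covariance in [6] is defined through the derivative $\varphi'(0)$ of a smoothed nonlinearity, so this derivative must exist and be finite. Section 4 shows that neither hypothesis follows from the remaining ones. We also prove that the derivative exists for every admissible nonlinearity under the unimodal noise condition of [6].

We next compare our argument with earlier ones. The proof in [6] checks ten conditions of a stochastic approximation theorem of Nevel'son and Has'minskii [10], in the form given in [7]. It passes from noiseless links with a continuous nonlinearity, to discontinuous nonlinearities, and then to noisy links. It also imports a seven-part lemma from [12]. Reference [17] uses the same framework to treat heavy-tailed observations; see also [1]. In this approach, the limit arguments lie inside the cited theorem.

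There are also direct proofs of asymptotic normality for general stochastic approximation, including the classical ones of Sacks [15] and Fabian [4]. Reference [13] presents Fabian's method in dimension one. It uses Egorov's theorem to modify the drift, compares the result with a linear recursion, and analyzes the characteristic function of the latter. Reference [9] gives a self-contained proof under a noise moment of order greater than two. It first bounds the normalized error, then estimates the remainders, and finally applies a martingale central limit theorem. Reference [18] works under a Lindeberg condition, through estimates of random matrix products and a martingale central limit theorem. These three proofs [9, 13, 18] address general martingale noise and keep it in the linearized recursion. In contrast, we linearize the drift and freeze the noise in the same step. We therefore need no preliminary rate for the error, no matrix product estimates, and no limit theorem for dependent arrays.

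The individual devices we use are known, and our contribution is the short route through them. The supermartingale argument is that of Gladyshev [5] and Robbins and Siegmund [14]. The smoothed nonlinearity comes from [12], and the summation over edges from [6]. Approximation of a Robbins–Monro process by weighted independent sums appears in Kersting [8]. Splitting off the noise at the root appears in [11], and a similar coupling is used for constant step-sizes in [19]. Our localization is standard (see, e.g., [9]), and our final scalar recursion is an explicitly solvable case of Chung's lemma [2].

**Paper organization.** Section 2 sets out the estimator and the assumptions. Section 3 contains the two theorems and their proofs. Section 4 examines the hypotheses through examples, and Section 5 concludes. The supplementary material states the two textbook results we use and gives conditions for the existence of $\varphi'(0)$.

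**Notation.** Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product. A vector $\mathbf e\in\mathbb R^{MN}$ has blocks $\mathbf e_1,\dots,\mathbf e_N\in\mathbb R^M$, and $[\cdot]_\ell$ selects an entry. For a symmetric matrix $\mathbf A$ and $u>0$, we write $u^{\mathbf A}=\exp(\mathbf A\log u)$. If $u\le1$, then $\|u^{\mathbf A}\|=u^{\lambda}$, where $\lambda$ is the smallest eigenvalue of $\mathbf A$. Convergence in distribution is denoted by $\Rightarrow$, and $\mathbb E[X;B]$ is the integral of $X$ over the event $B$.

## 2 Model and Algorithm

We recall the model of [6] in Subsection 2.1, and give the estimator and our assumptions in Subsection 2.2.

### 2.1 Problem model

At time $t=0,1,\dots$, agent $i\in\{1,\dots,N\}$ measures

$$z_i^t=\mathbf h_i^\top\boldsymbol\theta^*+n_i^t,$$

where $\mathbf h_i\in\mathbb R^M$ is deterministic and $n_i^t$ is noise. Let $\mathbf H$ be the $N\times MN$ block diagonal matrix with blocks $\mathbf h_i^\top$. The agents communicate over a graph with edge set $E$ and Laplacian $\mathbf L$. Agent $i$ has neighbor set $\Omega_i$ and degree $d_i$.

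### 2.2 Algorithm and technical assumptions

Fix gains $a,b>0$ and a function $\Psi:\mathbb R\to\mathbb R$, applied to vectors entry by entry. The estimator of [6] is

$$\mathbf x_i^{t+1}=\mathbf x_i^t-\frac1{t+1}\Big(b\sum_{j\in\Omega_i}\Psi(\mathbf x_i^t-\mathbf x_j^t+\boldsymbol\xi_{ij}^t)-a\,\mathbf h_i(z_i^t-\mathbf h_i^\top\mathbf x_i^t)\Big).\tag{1}$$

Here $\boldsymbol\xi_{ij}^t$ is the noise on the link from $j$ to $i$. The initial state is arbitrary and deterministic. A random initial state independent of the noises is handled by conditioning on it.

**Assumption 1. Network model:** The graph is fixed, simple, undirected and connected.

**Assumption 2. Nonlinearity:** The function $\Psi$ is odd and nondecreasing, and $|\Psi(u)|\le c_1(1+|u|)$ for some constant $c_1$.

**Assumption 3. Observation model:** The variables $n_i^t$ are independent, with mean zero and variance $\sigma_{\rm obs}^2<\infty$, and their laws do not depend on $t$. The matrix $\sum_i\mathbf h_i\mathbf h_i^\top$ is nonsingular.

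**Assumption 4. Communication noise:**

1. The entries $[\boldsymbol\xi_{ij}^t]_\ell$ are independent copies of a symmetric random variable $\xi$, and are independent of the observation noise.
2. Either $\Psi$ is bounded or $\mathbb E\xi^2<\infty$.
3. There is a point $v$ such that $\mathbb P(|\xi-v|<\epsilon)>0$ and $\Psi(v+\epsilon)>\Psi(v-\epsilon)$ for all $\epsilon>0$.
4. With probability one, $\Psi$ is continuous at $\xi$.

Apart from connectivity, these conditions follow from those in [6, Section 2.2]. Only the last two need an explanation.

For part 3, reference [6] assumes that $\Psi$ is strictly increasing or that $\xi$ has a strictly unimodal density. In the first case, any $v$ in the support of $\xi$ works. In the second case $v=0$ works, because [6] also requires $\Psi>0$ on $(0,\infty)$.

For part 4, a monotone function has countably many discontinuities, and [6] requires $\xi$ to have a density near each of them.

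## 3 Main results

Convergence is proved in Subsection 3.1 and normality in Subsection 3.2.

### 3.1 Almost sure convergence

**Theorem 1 (Almost sure convergence).** *Under Assumptions 1–4, the iterates (1) satisfy $\mathbf x_i^t\to\boldsymbol\theta^*$ a.s., for every agent $i$.*

The theorem holds for all gains $a,b>0$. When $\Psi$ is bounded, it requires no moment of the communication noise.

**Setting up the proof.** The error $\mathbf e^t=\mathbf x^t-\mathbf 1_N\otimes\boldsymbol\theta^*$ obeys

$$\mathbf e^t=\mathbf e^{t-1}-\frac1t\,\mathbf g_t(\mathbf e^{t-1}),\qquad t\ge1,\tag{2}$$

where the random maps $\mathbf g_t$ are independent and identically distributed (i.i.d.), with blocks

$$\mathbf g_t(\mathbf e)_i=a\,\mathbf h_i(\mathbf h_i^\top\mathbf e_i-n_i^{t-1})+b\sum_{j\in\Omega_i}\Psi(\mathbf e_i-\mathbf e_j+\boldsymbol\xi_{ij}^{t-1}).$$

Write $\mathbb E_t$ for expectation conditional on the noises that enter $\mathbf g_1,\dots,\mathbf g_t$. Define $\varphi(u)=\mathbb E\Psi(u+\xi)$ and $\mathbf f(\mathbf e)=\mathbb E\mathbf g_1(\mathbf e)$. Then

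$$\mathbf f(\mathbf e)_i=a\,\mathbf h_i\mathbf h_i^\top\mathbf e_i+b\sum_{j\in\Omega_i}\varphi(\mathbf e_i-\mathbf e_j).\tag{3}$$

**Lemma 1.** *Under Assumptions 1–4:*

1. *$\mathbb E\|\mathbf g_1(\mathbf e)\|^2\le C(1+\|\mathbf e\|^2)$ for some constant $C$.*
2. *$\mathbb E\|\mathbf g_1(\mathbf e)-\mathbf g_1(\mathbf 0)\|^2\to0$ as $\mathbf e\to\mathbf 0$.*
3. *$\mathbf f(\mathbf 0)=\mathbf 0$, and $\langle\mathbf e,\mathbf f(\mathbf e)\rangle\ge\rho(\|\mathbf e\|)$ for a nondecreasing function $\rho\ge0$ that is positive on $(0,\infty)$.*

*Proof.* We have $|\Psi(u+\xi)|\le\Psi(|u|+|\xi|)$. By Assumptions 2 and 4.2, the second moment of the right side is at most a constant times $1+u^2$. This gives part 1. The observation noise cancels in part 2, which then follows from Assumption 4.4 by dominated convergence.

Since $\Psi$ is odd and $\xi$ is symmetric,

$$\varphi(u)=\tfrac12\,\mathbb E\big[\Psi(\xi+u)-\Psi(\xi-u)\big].\tag{4}$$

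Thus $\varphi$ is odd and nondecreasing, and $\mathbf f(\mathbf 0)=\mathbf 0$. For $u>0$, the integrand in (4) is nonnegative. On the event $|\xi-v|<u/2$, it is at least $\Psi(v+u/2)-\Psi(v-u/2)$. Hence $\varphi(u)>0$ by Assumption 4.3.

Pairing the two directions of each edge in (3) gives

$$\langle\mathbf e,\mathbf f(\mathbf e)\rangle=a\sum_i(\mathbf h_i^\top\mathbf e_i)^2+b\sum_{\{i,j\}\in E}\sum_{\ell}\big|[\mathbf e_i-\mathbf e_j]_\ell\big|\,\varphi\big(\big|[\mathbf e_i-\mathbf e_j]_\ell\big|\big).\tag{5}$$

Let $m(\mathbf e)$ be the largest of the numbers $|\mathbf h_i^\top\mathbf e_i|$ and $|[\mathbf e_i-\mathbf e_j]_\ell|$ occurring in (5). If $m(\mathbf e)=0$, then all blocks of $\mathbf e$ agree by connectivity, and they vanish by Assumption 3. So $m$ is a norm, and $m(\mathbf e)\ge\gamma\|\mathbf e\|$ for some $\gamma>0$. Keeping only the term of (5) that attains $m(\mathbf e)$ proves part 3, with

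$$\rho(r)=\min\{a\gamma^2r^2,\ b\gamma r\,\varphi(\gamma r)\}.\qquad\square$$

*Proof of Theorem 1.* Put $V_t=1+\|\mathbf e^t\|^2$, which is integrable by Lemma 1 and induction. Expanding the square in (2) and applying Lemma 1, we get

$$\mathbb E_{t-1}V_t\le\Big(1+\frac C{t^2}\Big)V_{t-1}-\frac2t\,\rho(\|\mathbf e^{t-1}\|).$$

The products $\pi_t=\prod_{s=1}^t(1+C/s^2)$ increase to a finite limit. The last inequality says that

$$\frac{V_t}{\pi_t}+\sum_{s=1}^t\frac{2\rho(\|\mathbf e^{s-1}\|)}{s\,\pi_s}$$

is a nonnegative supermartingale, so it has a finite limit a.s. The sum is then nondecreasing and bounded, and hence converges. Consequently $\|\mathbf e^t\|$ converges as well. If its limit were $r>0$, the terms of the sum would eventually be at least $2\rho(r/2)/(s\pi_\infty)$, and the sum would diverge. Hence $\mathbf e^t\to\mathbf 0$ a.s. $\square$

### 3.2 Asymptotic normality

**Theorem 2 (Asymptotic normality).** *Suppose that Assumptions 1–4 hold and that $\varphi'(0)$ exists and is finite. Set*

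$$\mathbf A=a\,\mathbf H^\top\mathbf H+b\,\varphi'(0)\,\mathbf L\otimes\mathbf I_M,\qquad\boldsymbol\Sigma=\tfrac12\mathbf I-\mathbf A,$$

*and suppose that $\boldsymbol\Sigma$ is stable, i.e., its eigenvalues are negative. Then*

$$\sqrt{t+1}\,(\mathbf x^t-\mathbf 1_N\otimes\boldsymbol\theta^*)\Rightarrow\mathcal N(\mathbf 0,\mathbf S),\qquad\mathbf S=a^2\int_0^\infty\exp(\boldsymbol\Sigma\tau)\,\mathbf S_0\exp(\boldsymbol\Sigma\tau)\,d\tau,$$

*where*

$$\mathbf S_0=\sigma_{\rm obs}^2\mathbf H^\top\mathbf H+\frac{b^2}{a^2}\,\sigma^2\operatorname{Diag}(\{d_i\mathbf I_M\}),\qquad\sigma^2=\mathbb E\Psi(\xi)^2.$$

Since $\boldsymbol\Sigma$ is symmetric, this is the covariance in [6, Theorem 2], under the same stability condition. If $\varphi'(0)>0$, then $\mathbf A$ is positive definite, by the argument after (5). In that case stability is achieved by multiplying $a$ and $b$ by a sufficiently large common factor.

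*Proof of Theorem 2.* Let $\lambda>1/2$ be the smallest eigenvalue of $\mathbf A$. The vectors $\boldsymbol\zeta^t=-\mathbf g_t(\mathbf 0)$ are i.i.d. and centered. By independence of the noise entries, their covariance is $a^2\mathbf S_0$. Define

$$\mathbf y^t=\frac1t\sum_{s=1}^t(s/t)^{\mathbf A-\mathbf I}\boldsymbol\zeta^s.\tag{6}$$

It suffices to show that $\sqrt t\,\mathbf y^t\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$ and that $\sqrt t\,(\mathbf e^t-\mathbf y^t)\to\mathbf 0$ in probability.

**Step 1: The independent sum.** For $\beta>-1$, we have $t^{-1}\sum_{s\le t}(s/t)^\beta\to\int_0^1u^\beta du$. Apply this entrywise in an orthonormal eigenbasis of $\mathbf A$, where all the exponents are at least $2\lambda-2>-1$. We obtain

$$\operatorname{Cov}(\sqrt t\,\mathbf y^t)\to a^2\int_0^1u^{\mathbf A-\mathbf I}\,\mathbf S_0\,u^{\mathbf A-\mathbf I}\,du=\mathbf S,$$

the last equality being the substitution $u=\exp(-\tau)$. In particular, $\mathbb E\|\mathbf y^t\|^2\le K/t$ for some constant $K$.

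The coefficient of $\boldsymbol\zeta^s$ in $\sqrt t\,\mathbf y^t$ has squared norm $w_{t,s}=t^{-1}(s/t)^{2\lambda-2}$. The sums $\sum_sw_{t,s}$ are bounded, and $\bar w_t:=\max_sw_{t,s}=\max\{t^{-1},t^{1-2\lambda}\}\to0$. For each $\eta>0$, the Lindeberg sum is therefore at most

$$\Big(\sum_sw_{t,s}\Big)\,\mathbb E\big[\|\boldsymbol\zeta^1\|^2;\ \|\boldsymbol\zeta^1\|^2>\eta^2/\bar w_t\big]\to0.$$

The Lindeberg–Feller theorem gives $\sqrt t\,\mathbf y^t\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$.

**Step 2: The comparison.** For $t\ge2$, definition (6) gives $\mathbf y^t=(1-1/t)^{\mathbf A}\mathbf y^{t-1}+\boldsymbol\zeta^t/t$. Put $\mathbf A_t=t\big(\mathbf I-(1-1/t)^{\mathbf A}\big)$, so that $\mathbf A_t\to\mathbf A$. By (2), the difference $\boldsymbol\Delta^t=\mathbf e^t-\mathbf y^t$ satisfies

$$\boldsymbol\Delta^t=\boldsymbol\Delta^{t-1}-\frac1t\Big(\mathbf g_t(\mathbf e^{t-1})-\mathbf g_t(\mathbf 0)-\mathbf A_t\mathbf y^{t-1}\Big).\tag{7}$$

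Let $\kappa=\lambda+1/2>1$, and fix $\epsilon>0$ with $2\lambda-4\epsilon\ge\kappa$. By (3), the derivative of $\mathbf f$ at zero is $\mathbf A$. Using also Lemma 1, choose $\delta>0$ such that

$$\|\mathbf f(\mathbf e)-\mathbf A\mathbf e\|\le\epsilon\|\mathbf e\|,\qquad\mathbb E\|\mathbf g_1(\mathbf e)-\mathbf g_1(\mathbf 0)\|^2\le\epsilon\qquad\text{whenever }\|\mathbf e\|\le\delta.$$

Take any integer $T\ge\kappa$ so large that $\|\mathbf A_t-\mathbf A\|\le\epsilon$ and $\|\mathbf A_t\|^2\le\epsilon t$ for $t>T$. For such $t$, and for any vectors with $\mathbf e=\boldsymbol\Delta+\mathbf y$ and $\|\mathbf e\|\le\delta$,

$$\begin{aligned}\langle\boldsymbol\Delta,\mathbf f(\mathbf e)-\mathbf A_t\mathbf y\rangle&\ge\lambda\|\boldsymbol\Delta\|^2-\epsilon\|\boldsymbol\Delta\|\big(\|\boldsymbol\Delta\|+2\|\mathbf y\|\big)\ge(\lambda-2\epsilon)\|\boldsymbol\Delta\|^2-\epsilon\|\mathbf y\|^2,\\ \mathbb E\|\mathbf g_t(\mathbf e)-\mathbf g_t(\mathbf 0)-\mathbf A_t\mathbf y\|^2&\le2\epsilon+2\epsilon t\|\mathbf y\|^2.\end{aligned}$$

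Expanding the square in (7) thus gives, on the event $\|\mathbf e^{t-1}\|\le\delta$,

$$\mathbb E_{t-1}\|\boldsymbol\Delta^t\|^2\le\Big(1-\frac\kappa t\Big)\|\boldsymbol\Delta^{t-1}\|^2+\frac{4\epsilon}t\|\mathbf y^{t-1}\|^2+\frac{2\epsilon}{t^2}.\tag{8}$$

For $t\ge T$, let $B_t$ be the event that $\|\mathbf e^s\|\le\delta$ for all $T\le s<t$, and let $D_t=\mathbb E[\|\boldsymbol\Delta^t\|^2;B_t]<\infty$. These events decrease, and $B_t$ is determined by $\mathbf g_1,\dots,\mathbf g_{t-1}$. Integrating (8) over $B_t$ yields

$$D_t\le\Big(1-\frac\kappa t\Big)D_{t-1}+\frac{(4K+2)\epsilon}{t(t-1)},\qquad t>T.$$

With $c=(4K+2)/(\kappa-1)$, the sequence $c\epsilon/t$ satisfies this recursion with equality. Subtracting it and iterating, we find

$$D_t\le\frac{c\epsilon}t+D_T\prod_{s=T+1}^t\Big(1-\frac\kappa s\Big)\le\frac{c\epsilon}t+D_T\Big(\frac{T+1}{t+1}\Big)^{\kappa}.$$

Since $\kappa>1$, Markov's inequality gives, for every $\eta>0$,

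$$\limsup_{t\to\infty}\mathbb P\big(\sqrt t\,\|\boldsymbol\Delta^t\|>\eta\big)\le\frac{c\epsilon}{\eta^2}+\mathbb P\Big(\sup_{s\ge T}\|\mathbf e^s\|>\delta\Big).$$

As $T\to\infty$, the last probability tends to zero by Theorem 1. The constant $c$ does not depend on $T$ or $\epsilon$, so letting $\epsilon\to0$ completes the proof. $\square$

**Remark 1.** Independence among the noises within one time step, and equality of the observation variances, were used only to compute $\operatorname{Cov}(\boldsymbol\zeta^1)$. Both can be dropped if the joint noise vector is i.i.d. in time and $a^2\mathbf S_0$ is replaced by this covariance.

The proof of Theorem 1 also allows $\Psi$ and the law of $\xi$ to vary with the link and the entry. Each pair must satisfy Assumptions 2 and 4, and the two directions of an edge must yield the same $\varphi$. The latter condition is needed for (5). It is not stated in [6, Remark 1], whose proof uses the same identity, and we make no claim without it.

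## 4 Analytical examples

The first two examples explain the hypotheses that we made explicit. The third lies outside the assumptions of [6].

**Example 1: Connectivity.** Take $N=M=2$, no edges, $\mathbf h_1=(1,0)^\top$ and $\mathbf h_2=(0,1)^\top$. The network and observability assumptions of [6] hold as written. However, the second entry of $\mathbf x_1^t$ never changes, so Theorem 1 fails if connectivity is simply omitted.

**Example 2: An infinite derivative.** Let $\Psi(w)=\operatorname{sign}(w)\sqrt{|w|}$, and let $\xi$ have density $1/(4\sqrt{|w|})$ on $0<|w|\le1$. Then $\Psi$ is continuous, strictly increasing and piecewise differentiable, and the assumptions of [6] on the nonlinearity and the communication noise hold. By (4) and Fatou's lemma,

$$\liminf_{u\downarrow0}\frac{\varphi(u)}u\ge\mathbb E\Psi'(\xi)=\int_{-1}^1\frac{dw}{8|w|}=\infty.$$

Thus $\boldsymbol\Sigma$ is undefined, and the normality statement in [6] has to be read as presupposing a finite $\varphi'(0)$. Theorem 1 and our proof of it still apply.

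**Example 3: Noise without a mean.** Let $\Psi=\operatorname{sign}$, and let $\xi$ be standard Cauchy. Assumptions 2 and 4 hold with $v=0$, although the first moment required in [6] is infinite. Here $\varphi(u)=(2/\pi)\arctan u$. Under Assumptions 1 and 3, the estimator converges a.s. When $\boldsymbol\Sigma$ is stable, Theorem 2 applies with $\varphi'(0)=2/\pi$ and $\sigma^2=1$.

## 5 Conclusion

We derived both main results of [6] from one lemma about the update map and two expansions of a square. The proof of normality also shows that, under the hypotheses of Theorem 2, the error differs from the independent sum (6) by $o(t^{-1/2})$ in probability. This accounts for the form of the covariance: the communication noise enters the summands through $\Psi(\xi)$, and the weights through $\varphi'(0)$.

## Supplementary material

### A. Two results from probability theory

**Supermartingale convergence** [3, Section 4.2]. A nonnegative supermartingale converges a.s. to a finite limit.

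**Lindeberg–Feller theorem** [16, Proposition 2.27]. For each $t$, let $\mathbf u_{t,1},\dots,\mathbf u_{t,t}$ be independent, centered, square integrable random vectors. Suppose that $\sum_s\operatorname{Cov}(\mathbf u_{t,s})\to\mathbf S$, and that $\sum_s\mathbb E[\|\mathbf u_{t,s}\|^2;\|\mathbf u_{t,s}\|>\eta]\to0$ for every $\eta>0$. Then $\sum_s\mathbf u_{t,s}\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$.

### B. The derivative of $\varphi$ at zero

The following lemma is not used in Section 3. It verifies the differentiability hypothesis of Theorem 2 in the standard cases, without appeal to [6, Lemma 1].

**Lemma 2.** *Let Assumptions 2 and 4 hold.*

1. *Suppose that $\xi$ has a density $p$ with $p(0)<\infty$ and $p(w)<p(w')$ whenever $|w|>|w'|$. Then $\varphi'(0)$ exists and lies in $(0,\infty)$.*
2. *Suppose that, away from finitely many points $v_k$, we have $\Psi(w)=\Psi_0(w)+\sum_k\beta_k\operatorname{sign}(w-v_k)$, where $\Psi_0$ is Lipschitz and differentiable outside a countable set. If the distribution function $\Phi$ of $\xi$ is continuous, and is differentiable at each $v_k$, then*
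$$\varphi'(0)=\mathbb E\Psi_0'(\xi)+2\sum_k\beta_k\Phi'(v_k).$$

*Proof.* For part 1, let $\nu$ be the Lebesgue–Stieltjes measure of $\Psi$, which is nonzero by Assumption 4.3. By (4) and Tonelli's theorem, for $u>0$,

$$\frac{\varphi(u)}u=\int q_u\,d\nu,\qquad q_u(w)=\frac{\mathbb P(|\xi-w|<u)}{2u}.$$

As $u\downarrow0$, we have $q_u(w)\to\frac12\big(p(w-)+p(w+)\big)>0$. For $u\le1$, we bound $q_u$ by $p(0)$ on $[-2,2]$. For $w>2$, unimodality gives

$$q_u(w)\le p(w-1)\le\int_{w-2}^{w-1}p\le4q_2(w),$$

and the same bound holds for $w<-2$. Since $\nu([-2,2])<\infty$ and $\int q_2\,d\nu=\varphi(2)/2<\infty$, dominated convergence gives a finite positive right derivative. The left derivative equals it because $\varphi$ is odd.

For part 2, write

$$\varphi(u)=\mathbb E\Psi_0(u+\xi)+\sum_k\beta_k\big(1-2\Phi(v_k-u)\big).$$

The difference quotients of $\Psi_0$ are bounded, and $\Psi_0$ is a.s. differentiable at $\xi$. Bounded convergence allows us to differentiate at $u=0$, which gives the formula. $\square$
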